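# A Short Convergence Proof for Mini-Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mini-Extragradient (Mini-EG) methods of Liu and Xia solve monotone equations by extrapolating along one coordinate and then projecting onto a hyperplane. Their main theorem gives an explicit $O(1/K)$ bound on the best squared residual of the greedy variant. The original proof writes the progress of an iteration as a quotient and estimates its numerator and denominator separately. We give a shorter proof. The selected component of the mapping and the update step are projections through the same angle, so multiplying one Lipschitz inequality by the cosine of that angle bounds the residual by the step length. The theorem follows with its original assumptions and constant. The same lemma covers Random Mini-EG and Watchdog-Max, for which it also gives a Euclidean residual bound with better dependence on the dimension.

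## 1. Introduction

Monotone nonlinear equations express the optimality conditions of smooth convex minimization and of convex-concave min-max problems. When the dimension is large, both evaluating the mapping and estimating its global Lipschitz constant can be expensive.

The classical solver is the Extragradient (EG) method [3]. Sun [8], Iusem and Svaiter [2], and Solodov and Svaiter [6, 7] developed corrections that project the iterate onto a hyperplane separating it from the solutions. Yoon, Choudhury, Greenberg, and Loizou [10] recently interpreted this correction as a Polyak stepsize. Their analysis requires that the extrapolation change the mapping by no more than its current norm, which a coordinate step need not satisfy. Liu and Xia [4] combined the correction with a single-coordinate extrapolation, whose stepsize uses the componentwise Lipschitz constants of coordinate descent [5]. This gives their three Mini-EG methods. Wang and Xia [9] use a related construction for absolute value equations.

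The main theorem of Liu and Xia [4, Theorem 3.7] is the convergence rate of Greedy Mini-EG. Their proof, the only one we know, is elementary, but it has two costs. (i) It derives separate bounds for a norm and an inner product, inserts them into a squared quotient, and simplifies the resulting fourth-degree expression. (ii) The randomized methods need a second pass through this calculation with a weaker norm bound.

This suggests two questions:

1. Can the exact constant be obtained without estimating the quotient?
2. Can one lemma serve all three coordinate rules?

We answer both affirmatively:

- We prove the main theorem from a single short lemma (Lemma 3.1 and Theorem 3.2). The shortcut is that the same cosine appears in the selected component and in the step length, so it never has to be estimated.
- We deduce from that lemma the guarantees of [4] for Random Mini-EG and Watchdog-Max. Under uniform sampling, we also improve the coefficient of $L^2$ in the resulting squared Euclidean residual bound by a factor of $n$.

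Section 2 states the assumptions and the iteration. Section 3 contains the proofs and a comparison with the original argument, and Section 4 concludes. The algorithms are unchanged, so we refer to [4] for numerical experiments.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $e_i$ for the $i$th coordinate vector, and $P_\Omega$ for the Euclidean projection onto $\Omega$.

## 2. Preliminaries

Let $F=(F_1,\dots,F_n)^T:\mathbb R^n\to\mathbb R^n$, and let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex. We fix a solution $x^*$ of

$$
F(x)=0,\qquad x\in\Omega. \tag{2.1}
$$

The hypotheses are those of [4].

**Assumption 2.1** (monotonicity). For all $x,y\in\mathbb R^n$,
$$(F(x)-F(y))^T(x-y)\ge0.$$

**Assumption 2.2** (Lipschitz continuity). For some constant $L$ and all $x,y\in\mathbb R^n$,
$$\|F(x)-F(y)\|\le L\|x-y\|.$$

**Assumption 2.3** (componentwise Lipschitz continuity). The numbers $l_1,\dots,l_n>0$ satisfy, for all $i$, all $x\in\mathbb R^n$, and all $t\in\mathbb R$,
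$$|F_i(x+te_i)-F_i(x)|\le l_i|t|.$$

Put $l_{\max}=\max_i l_i$. Given $\rho\in(0,1)$, a point $x_0\in\mathbb R^n$, and a rule for choosing the indices $i_k$, the Mini-EG iteration is

$$
\boxed{
\begin{aligned}
y_k&=x_k-\frac{\rho}{l_{i_k}}F_{i_k}(x_k)\,e_{i_k},\\
s_k&=\beta_kF(y_k),\qquad \beta_k=\frac{F(y_k)^T(x_k-y_k)}{\|F(y_k)\|^2},\\
x_{k+1}&=P_\Omega(x_k-s_k).
\end{aligned}}
\tag{2.2}
$$

If $F_{i_k}(x_k)=0$, we set $\beta_k=0$, which agrees with the formula whenever the formula is defined. Otherwise $F(y_k)\ne0$, as the proof of Lemma 3.1 shows.

The second line of (2.2) says that *$s_k$ is the orthogonal projection of $x_k-y_k$ onto the span of $F(y_k)$*. The first line gives

$$
l_{i_k}\|x_k-y_k\|=\rho\,|F_{i_k}(x_k)|. \tag{2.3}
$$

The only outside result we use is that $P_\Omega$ is nonexpansive [1], in the form $\|P_\Omega(z)-x^*\|\le\|z-x^*\|$ for all $z\in\mathbb R^n$.

## 3. Convergence Analysis

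### 3.1. Greedy Mini-EG

The greedy rule chooses any $i_k$ with $|F_{i_k}(x_k)|=\|F(x_k)\|_\infty$. We begin with a lemma that holds for every rule. Part (i) is the shortcut. Part (ii) is the classical estimate for hyperplane projection methods [6, 7], also used in [4], and we include its proof.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.3, iteration (2.2) has the following properties for any choice of indices.*

*(i) If $\|F(y_k)\|\le M\|x_k-y_k\|$ for some $M\ge 0$, then $(1-\rho)|F_{i_k}(x_k)|\le M\|s_k\|$.*

*(ii) $\sum_{k\ge0}\|s_k\|^2\le\|x_0-x^*\|^2$.*

*Proof.* Fix $k$ and omit it as a subscript. If $F_i(x)=0$, then $s=0$, and both (i) and (3.1) below are immediate. So let $F_i(x)\ne0$.

By Assumption 2.3 and (2.3), $|F_i(y)-F_i(x)|\le\rho|F_i(x)|$. Hence $F_i(y)$ is nonzero and has the sign of $F_i(x)$, so the angle $\theta$ between $F(y)$ and $x-y$ is acute and $\beta>0$. Since $x-y$ is parallel to $e_i$ and $s$ is its projection onto the span of $F(y)$,

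$$
(1-\rho)|F_i(x)|\le|F_i(y)|=\|F(y)\|\cos\theta\le M\|x-y\|\cos\theta=M\|s\|.
$$

This proves (i).

Monotonicity and $F(x^*)=0$ give $s^T(y-x^*)\ge0$. Thus $s^T(x-x^*)\ge s^T(x-y)=\|s\|^2$, and

$$
\|x_{k+1}-x^*\|^2\le\|x-x^*-s\|^2\le\|x-x^*\|^2-\|s\|^2. \tag{3.1}
$$

Summing over $k$ proves (ii). ∎

The main theorem of [4] now takes one more inequality.

**Theorem 3.2.** *Under Assumptions 2.1–2.3, Greedy Mini-EG satisfies*

$$
\sum_{k\ge0}\|F(x_k)\|_\infty^2\le C^2\|x_0-x^*\|^2,
\qquad C=\frac{\sqrt n\,l_{\max}+\rho L}{\rho(1-\rho)}. \tag{3.2}
$$

*In particular, $\|F(x_k)\|_\infty\to0$, and for every integer $K\ge0$,*

$$
\min_{0\le k\le K}\|F(x_k)\|_\infty^2\le
\frac{(\sqrt n\,l_{\max}+\rho L)^2}{\rho^2(1-\rho)^2(K+1)}\,\|x_0-x^*\|^2 .
$$

*Proof.* The greedy rule gives $\|F(x_k)\|\le\sqrt n\,|F_{i_k}(x_k)|$. By Assumption 2.2 and (2.3),

$$
\|F(y_k)\|\le\|F(x_k)\|+L\|x_k-y_k\|
\le\Big(\frac{\sqrt n\,l_{\max}}{\rho}+L\Big)\|x_k-y_k\|.
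$$

Lemma 3.1(i) turns this into $\|F(x_k)\|_\infty\le C\|s_k\|$. Square, sum, and apply Lemma 3.1(ii). ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark 3.3** (comparison with the original proof). The argument in [4] bounds $\|F(y)\|$ from above in its Lemma 3.3 and $F(y)^T(x-y)$ from below in its Lemma 3.5. Its Lemma 3.6 combines these into

$$
\frac{\big(F(y)^T(x-y)\big)^2}{\|F(y)\|^2}\ge
\left(\frac{\rho(1-\rho)|F_i(x)|^2}{l_i\|F(x)\|+\rho L|F_i(x)|}\right)^2
$$

and then reduces the right-hand side to a multiple of $\|F(x)\|_\infty^2$.

Our proof stays within the same distance-decrease framework. It shares with [4] the inequality (3.1), the triangle inequality for $\|F(y)\|$, and the scalar bound on $|F_i(y)-F_i(x)|$. It removes the quadratic estimate of the inner product, the displayed quotient, and the reduction of that quotient. Multiplication by $\cos\theta$ replaces all three, and the residual estimate stays linear until the final summation.

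The constant can also be read off directly. The factor $\sqrt n\,l_{\max}/\rho+L$ compares $\|F(y)\|$ with $\|x-y\|$, and the factor $1/(1-\rho)$ compares $|F_i(x)|$ with $|F_i(y)|$.

**Remark 3.4.** Each assumption is invoked once, and none can be omitted. Take $\Omega=\mathbb R^n$, $x^*=0$, and $x_0=e_1$.

(i) For $n=1$, $F(x)=-x$, and $l_1=L=1$, only Assumption 2.1 fails, and $x_{k+1}=(1+\rho)x_k$.

(ii) For $n=1$, $F(x)=x$, $L=1$, and $l_1=\rho/2$, only Assumption 2.3 fails, and $x_{k+1}=-x_k$.

(iii) For $n=2$ and any $\lambda>0$, the mapping $F(a,b)=\lambda(b,-a)^T$ satisfies Assumptions 2.1 and 2.3 with $l_1=l_2=1$. Since $\|F(x_0)\|_\infty=\lambda$, the constant in (3.2) must depend on $L$.

### 3.2. Random Mini-EG

Fix $\gamma\ge0$, and put

$$
S_\gamma=\sum_{i=1}^n l_i^\gamma,\qquad p_i=\frac{l_i^\gamma}{S_\gamma},\qquad p_{\min}=\min_i p_i .
$$

At iteration $k$, draw an index $j_k$ with distribution $p$, independently of the past. Random Mini-EG takes $i_k=j_k$. We need only the weaker property

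$$
|F_{i_k}(x_k)|\ge|F_{j_k}(x_k)|. \tag{3.3}
$$

Let $E$ denote expectation over all draws, and let $E_k$ denote expectation conditional on the history before $j_k$ is drawn.

**Theorem 3.5.** *Under Assumptions 2.1–2.3, if (3.3) holds for all $k$, then*

$$
\sum_{k\ge0}E\left[\frac{\sum_i l_i^\gamma F_i(x_k)^4}{\|F(x_k)\|^2}\right]
\le\frac{S_\gamma(l_{\max}+\rho L)^2}{\rho^2(1-\rho)^2}\|x_0-x^*\|^2, \tag{3.4}
$$

*where the ratio is taken to be zero when $F(x_k)=0$. Moreover,*

$$
\sum_{k\ge0}E\Big[\sum_i p_iF_i(x_k)^2\Big]
\le\frac{(l_{\max}/\sqrt{p_{\min}}+\rho L)^2}{\rho^2(1-\rho)^2}\|x_0-x^*\|^2. \tag{3.5}
$$

*In each series, the smallest of the first $K+1$ terms is at most the right-hand side divided by $K+1$. Also, $E\|F(x_k)\|\to0$.*

*Proof.* Put $a_k=|F_{j_k}(x_k)|$. By (2.3) and (3.3), $\|x_k-y_k\|\ge\rho a_k/l_{\max}$. If $a_k>0$, Assumption 2.2 therefore lets us take $M=l_{\max}\|F(x_k)\|/(\rho a_k)+L$ in Lemma 3.1(i). This gives $(1-\rho)a_k\le M\|s_k\|$, that is,

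$$
\rho(1-\rho)\,a_k^2\le\big(l_{\max}\|F(x_k)\|+\rho La_k\big)\|s_k\|. \tag{3.6}
$$

The same inequality is trivial if $a_k=0$.

To prove (3.4), use $a_k\le\|F(x_k)\|$ on the right of (3.6), square, and apply $E_k$:

$$
\rho^2(1-\rho)^2\,\frac{\sum_i p_iF_i(x_k)^4}{\|F(x_k)\|^2}
\le(l_{\max}+\rho L)^2\,E_k\|s_k\|^2.
$$

Take expectations and sum using Lemma 3.1(ii).

To prove (3.5), put $m_k=(E_k[a_k^2])^{1/2}$. Then $m_k^2=\sum_ip_iF_i(x_k)^2\ge p_{\min}\|F(x_k)\|^2$. Applying $E_k$ and the Cauchy–Schwarz inequality to (3.6) gives

$$
\rho(1-\rho)\,m_k^2\le
\Big(\frac{l_{\max}}{\sqrt{p_{\min}}}+\rho L\Big)\,m_k\,\big(E_k\|s_k\|^2\big)^{1/2}.
$$

Cancel $m_k$ when it is nonzero, square, take expectations, and sum as before. Finally, $(E\|F(x_k)\|)^2\le E[m_k^2]/p_{\min}\to0$. ∎

**Remark 3.6.** Inequality (3.4) and the limit give [4, Theorem 3.9], with the expectation there understood to be over all preceding draws. Inequality (3.5) does not appear in [4].

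For $\gamma=0$, combining [4, Theorem 3.9] with $\sum_iF_i^4\ge\|F\|^4/n$ gives

$$
\min_{0\le k\le K}E\|F(x_k)\|^2\le
\frac{(n\,l_{\max}+n\rho L)^2}{\rho^2(1-\rho)^2(K+1)}\|x_0-x^*\|^2 .
$$

Inequality (3.5) replaces $n\rho L$ by $\sqrt n\,\rho L$. The resulting constant is $nC^2$, which is also what Theorem 3.2 gives for the squared Euclidean residual of the greedy method.

### 3.3. Watchdog-Max

Watchdog-Max chooses $i_0$ greedily. For $k\ge1$, it draws $j_k$ as above and lets $i_k$ maximize $|F_i(x_k)|$ over $i\in\{i_{k-1},j_k\}$. As Liu and Xia observed, the selected component then dominates the sampled one. The next statement therefore includes [4, Corollary 3.12].

**Corollary 3.7.** *Under Assumptions 2.1–2.3, every conclusion of Theorem 3.5 holds for Watchdog-Max.*

*Proof.* Condition (3.3) holds by construction for $k\ge1$. For $k=0$, draw an index $j_0$ that the algorithm ignores. Then (3.3) holds because $i_0$ is greedy. ∎

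## 4. Conclusion and Future Work

The rate of Greedy Mini-EG follows from two facts: the residual is at most $C$ times the step length, and the squared step lengths sum to at most $\|x_0-x^*\|^2$. The first is a Lipschitz inequality multiplied by a cosine, and the second is the standard property of a separating projection. The same lemma handles both randomized rules.

**Future work.** The argument controls a sum of squared residuals, so it gives no rate for the last iterate. That question, raised in [4], is not settled here.
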